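# The Power Tail of the Backoff Process in 802.11: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the decoupled model of IEEE 802.11 with uniform backoff values, infinitely many backoff stages, multiplicative factor $m>1$ and collision probability $\gamma\in(0,1)$. The power-tail principle of Cho and Jiang asserts that the per-packet backoff has tail asymptotic to $x^{-\alpha}\ell(x)$, where $\alpha=-(\log\gamma)/\log m$ and $\ell$ is slowly varying. We show that this statement is false for every choice of the parameters, and that it becomes true when $\ell$ is replaced by an explicit positive function that is periodic in $\log x$. The corrected principle has a short proof, which reads the backoff stages in reverse order and uses no transform, Tauberian theorem or renewal theorem. The proof also gives an error term and covers integer $\alpha$ and discrete backoff counters. We then examine the consequences for the aggregate backoff process.

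## I. Introduction

The delay of a packet in 802.11 is driven by the backoff values drawn for it, whose sum $\Omega$ is called the *per-packet backoff*. The usual analysis, due to Bianchi [1] and Kumar *et al.* [2], lets each attempt collide independently with probability $\gamma$. Each collision multiplies the contention window by $m$. Sakurai and Vu [3] showed that, with unlimited backoff stages, the access delay has only finitely many finite integer moments.

Cho and Jiang [4, Theorem 3] went further. Their *power-tail principle*, on which their analysis of long-range dependence rests, reads

$$
F_\Omega^c(x):=\mathsf P[\Omega>x]\sim x^{-\alpha}\ell(x),\qquad \alpha:=-\frac{\log\gamma}{\log m}. \tag{1}
$$

Here $\ell$ is *slowly varying*, meaning that $\ell(\lambda x)/\ell(x)\to1$ as $x\to\infty$ for every $\lambda>0$. Their argument is given for non-integer $\alpha$. It passes through fractional moments, a recursion for the Laplace transform, a density argument, and theorems of Karamata and of Bingham and Doney.

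**Q1:** *"Can the tail be read directly from the definition of $\Omega$?"* (settled in Theorem 1)

There is reason to doubt the factor $\ell$. If the stage-$k$ backoff were exactly $m^k$ times a copy of the stage-$0$ backoff, then $\Omega$ would solve the perpetuity equation $X\stackrel{d}{=}AX+B$ with $A\in\{0,m\}$. For such arithmetic equations, Grincevičius [5] and Kevei [6] used renewal theory to obtain power tails with a *log-periodic* factor, as in the St. Petersburg game. This does not decide (1), since Kevei [6, Proposition 1] shows that both constant and nonconstant factors occur.

**Q2:** *"Do the uniform backoff values smooth out the oscillation?"* (settled in Theorem 2)

The other principal claim of [4] is a dichotomy: the aggregate of many nodes is Poisson on normal time-scales and long-range dependent on coarse ones.

**Q3:** *"What can still be said about the aggregate process?"* (addressed in Section V)

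### A. Contributions of this work

Statement (1) cannot be proved as printed, because it is false. Under its own hypotheses, listed in Section II, we prove the following.

- **Corrected power-tail principle:** $F^c_\Omega(x)$ equals $x^{-\alpha}$ times an explicit log-periodic function, up to a relative error $O((\log x)/x)$ (Theorem 1).
- **Necessity of the correction:** $F_\Omega^c(\lambda x)/F_\Omega^c(x)$ converges only when $\lambda$ is an integer power of $m$ (Theorem 2).

Both proofs use only elementary probability and calculus, and neither invokes a result of [4]–[6].

Several ingredients have earlier sources. The log-periodic form of the answer is that of [5], [6]. Reversing the order of independent summands is a standard device for perpetuities [7]. In a learning model with asymptotically exponential summands, counting back from the last term leads to a nonconstant log-periodic tail in [8, Appendix G.3]. For $m=2$, the variable $V$ below and its differential equation are, up to scale, those of Fabius [9]. We know of no earlier correction of (1).

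Section II fixes the model, and Section III proves the corrected principle. Section IV disproves (1), with the general case deferred to the Appendix. Section V turns to aggregation.

## II. The Backoff Model Revisited

### A. Assumptions

Fix $m>1$, $\gamma\in(0,1)$ and an initial contention window $w=2b_0\ge2$. Thus $\alpha>0$ and $\gamma=m^{-\alpha}$. The per-packet backoff is

$$
\Omega:=\sum_{k=0}^{\kappa}B_k ,
$$

where $\kappa,B_0,B_1,\dots$ are independent and satisfy the following.

**A.1** The number of stages is unlimited, and the last stage $\kappa$ reached by the packet obeys $\mathsf P[\kappa\ge k]=\gamma^k$ for $k=0,1,\dots$.

**A.2** Each $B_k$ is uniform on the interval $[0,wm^k-1]$.

This is the model of [4, Theorem 3]. There $\gamma$ is determined by a fixed point equation, which we need only in Section V. When $w$ and $m$ are integers, we also allow discrete counters in place of A.2.

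**A.2′** Each $B_k$ is uniform on $\{0,1,\dots,wm^k-1\}$.

### B. An Auxiliary Variable

Let $U_0,U_1,\dots$ be uniform on $[0,1]$, independent of each other and of $\kappa$. Put

$$
V:=\sum_{j=0}^\infty m^{-j}U_j\in[0,L],\qquad L:=\frac m{m-1},
$$

and let $F$ be the distribution function of $V$. We have $V=U_0+V'/m$, where $V'$ is a copy of $V$ independent of $U_0$. Hence $F(x)=\int_{x-1}^xF(my)\,dy$. So $F$ is continuous and

$$
F'(x)=F(mx)-F(mx-m). \tag{2}
$$

It follows that $0\le F'\le1$ and, by induction, that $F$ is infinitely differentiable. Its derivatives vanish outside $(0,L)$, so each is bounded.

We shall compare $\Omega/w$ with $m^\kappa V$, whose tail is

$$
G(x):=\mathsf P[m^\kappa V>x]=(1-\gamma)\sum_{k=0}^\infty\gamma^k\bigl(1-F(x/m^k)\bigr). \tag{3}
$$

This function is positive. The series may be differentiated term by term any number of times, and $|G'|\le1$.

## III. Asymptotic Analysis: Reversing the Stages

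**Theorem 1 (Corrected Power-Tail Principle).** Assume A.1 and either A.2 or A.2′. There is a continuous function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(mx)=\psi(x)$ such that, as $x\to\infty$,

$$
\boxed{\,F_\Omega^c(wx)=x^{-\alpha}\left\{\psi(x)+O\!\left(\frac{\log x}{x}\right)\right\}.} \tag{4}
$$

Explicitly, $\psi(x)=x^\alpha G(x)$ for $x\ge L/m$.

*Proof.* **Step 1: Exact scaling.** Separating the term $k=0$ in (3) gives $G(mx)=(1-\gamma)(1-F(mx))+\gamma G(x)$. Since $V\le L$,

$$
G(mx)=m^{-\alpha}G(x)\qquad\text{for }x\ge L/m. \tag{5}
$$

Thus $x^\alpha G(x)$ is invariant under $x\mapsto mx$ on $[L/m,\infty)$. Let $\psi$ be its invariant extension to $(0,\infty)$, which is continuous and positive. Differentiating (5) shows that $x^{\alpha+1}G'(x)$ is invariant on the same half-line, so $G'(x)=O(x^{-\alpha-1})$.

**Step 2: Reversal.** Given $\kappa$, generate the backoff values from last to first. For $0\le j\le\kappa$, take the value at stage $\kappa-j$ to be $(wm^{\kappa-j}-1)U_j$ under A.2, or $\lfloor wm^{\kappa-j}U_j\rfloor$ under A.2′. Their sum has the law of $\Omega$, and we denote it by $\Omega$.

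Each value lies between $wm^{\kappa-j}U_j-1$ and $wm^{\kappa-j}U_j$. The terms of $m^\kappa V$ with $j>\kappa$ total at most $1/(m-1)$. Therefore

$$
0\le m^\kappa V-\frac\Omega w\le\frac{\kappa+1}{w}+\frac1{m-1}\le\kappa+L .
$$

Since $\mathsf P[\kappa\ge h]=\gamma^h$, every integer $h\ge0$ satisfies

$$
G(x+h+L)-\gamma^h\le F_\Omega^c(wx)\le G(x).
$$

Choose $h=\lceil(1+1/\alpha)\log_mx\rceil$, so that $\gamma^h\le x^{-\alpha-1}$. By the bound on $G'$, the two sides differ by $O(x^{-\alpha-1}\log x)$. This is (4). ∎

**Corollary 1 (Tail Order and Moments).** Under the same assumptions, $F_\Omega^c(x)=\Theta(x^{-\alpha})$. For $c>0$, the moment $\mathsf E[\Omega^c]$ is finite if and only if $c<\alpha$.

*Proof.* The function $\psi$ takes all its values on $[1,m]$, so it lies between two positive constants. Now use (4) and $\mathsf E[\Omega^c]=c\int_0^\infty x^{c-1}F_\Omega^c(x)\,dx$. ∎

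**Remark 1** [Answer to **Q1**]

**R1.1** The exponent found in [4] is correct. The moment criterion [4, Theorem 2], which is a prerequisite there, is here a consequence of the tail estimate.

**R1.2** Integer $\alpha$ and discrete counters, both excluded from the argument of [4], need no separate treatment.

## IV. Failure of Regular Variation

**Theorem 2 (Persistence of the Oscillation).** Assume A.1 and either A.2 or A.2′, and let $\lambda>0$. The ratio $F_\Omega^c(\lambda x)/F_\Omega^c(x)$ converges as $x\to\infty$ if and only if $\lambda$ is an integer power of $m$. In particular, (1) fails for every $m>1$, $\gamma\in(0,1)$ and $w\ge2$.

The full proof is in the Appendix. For $m\ge2$, which includes the value $m=2$ of the standard, the failure of (1) can be seen at once.

*Proof that (1) fails for $m\ge2$.* If (1) held, then (4) would make $\psi$ slowly varying. Since $\psi(\lambda m^j)/\psi(m^j)=\psi(\lambda)/\psi(1)$ for all $j$, the function $\psi$ would be a constant $C>0$. As $L/m\le1$, we would have $G(x)=Cx^{-\alpha}$ on $[1,\infty)$, and so $G''(1)>0$.

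For $x\le1$, however, (2) reads $F'(x)=F(mx)$, which is nondecreasing. Thus $F''\ge0$ on $(-\infty,1]$, and (3) gives $G''(1)\le0$. ∎

**Remark 2** [Answer to **Q2**]

**R2.1** The gap in [4] is in Step 2 of the proof of its Theorem 3. Step 1 there considers a ratio of derivatives of the Laplace transform at $\lambda x$ and $x$, and finds its limit when $\lambda$ is a power of $m$. To obtain a limit for other $\lambda$, Step 2 asserts without proof that the ratio is ultimately monotone in $x$. This assertion discards the periodic factor.

**R2.2** As an illustration, take $m=2$ and $\alpha=3/2$. The dyadic values of the Fabius function [10] give $\psi(1)\approx0.66$ and $\psi(3/2)\approx0.62$. A difference of this size is hard to see on a log-log plot, which is consistent with the simulations in [4].

## V. Consequences for the Aggregation

Assume A.1, A.2 and $\bar\Omega:=\mathsf E[\Omega]<\infty$. As in [4], let $A(t)$ count the points in $(0,t]$ of $N$ independent stationary renewal processes with inter-arrival law $\Omega$.

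### A. Coarse Time-Scales

The Intermediate Telecom limit in [4, Theorem 4] takes (1) as a hypothesis. By Theorem 2, the backoff model never meets it. The Brownian limit in that theorem rests on finite variance and is unaffected.

Long-range dependence survives. The *Hurst index* of a stationary counting process $D$ is

$$
\inf\Bigl\{H:\ \limsup_{t\to\infty}t^{-2H}\operatorname{Var}D(t)<\infty\Bigr\}.
$$

Daley [11] proved that a stationary renewal process whose inter-arrival time $X$ satisfies $\sup\{c:\mathsf E[X^c]<\infty\}=a\in(1,2)$ has Hurst index $(3-a)/2$.

**Corollary 2 (Long-Range Dependence).** Under A.1 and A.2, if $1<\alpha<2$, then for each fixed $N$ the process $A$ has Hurst index $(3-\alpha)/2>1/2$.

*Proof.* By Corollary 1, Daley's theorem applies to each node with $a=\alpha$. The variances of independent nodes add. ∎

### B. Normal Time-Scales

According to [4, Theorem 1], the condition $\bar\Omega=\Theta(N)$ implies a Poisson limit as $N\to\infty$. This also needs a correction, for a reason unrelated to the oscillation.

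With unlimited stages, the fixed point equations of [4] are $\bar p=1/((1-\gamma)\bar\Omega)$ and $\gamma=1-e^{-(N-1)\bar p}$. Eliminating the attempt rate $\bar p$ gives

$$
N-1=-(1-\gamma)\log(1-\gamma)\cdot\bar\Omega,\qquad \bar\Omega=\sum_{k=0}^\infty\gamma^k\,\frac{wm^k-1}{2}. \tag{6}
$$

**Theorem 3 (No Poisson Limit for a Fixed Window).** Assume A.1 and A.2 with $m$ and $w$ fixed, and let $\gamma=\gamma_N$ solve (6). Then $\bar\Omega=\Theta(N)$, but $A$ does not converge weakly to a Poisson process as $N\to\infty$.

*Proof.* As a function of $\gamma$, the mean $\bar\Omega$ is continuous on $[0,1/m)$, tends to infinity as $\gamma\uparrow1/m$, and is infinite for $\gamma\ge1/m$. So (6) has a solution for $N\ge2$, and it forces $\gamma_N\to1/m$. Consequently

$$
N/\bar\Omega\to\nu:=-(1-1/m)\log(1-1/m)>0 .
$$

Let $\Omega_*$ be the per-packet backoff for $\gamma=1/m$, which is finite almost surely. The law of $\kappa$ converges in total variation, so the law of $\Omega$ converges in total variation to that of $\Omega_*$. The first point of each stationary renewal process has density $F_\Omega^c/\bar\Omega$. Hence

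$$
\mathsf P[A(t)=0]=\left(1-\frac{\mathsf E[\min(\Omega,t)]}{\bar\Omega}\right)^N\longrightarrow\exp\bigl(-\nu\,\mathsf E[\min(\Omega_*,t)]\bigr).
$$

Any weak limit of $A$ is stationary. It therefore has no fixed atoms, and its void probabilities are these limits. If it were Poisson, the exponent would be proportional to $t$. But $\mathsf E[\min(\Omega_*,t)]$ is positive for $t>0$ and is $o(t)$ as $t\to\infty$. ∎

**Remark 3** [Answer to **Q3**]

**R3.1** With a fixed window, a node that has just succeeded has a non-vanishing chance of succeeding again soon. Its transmissions stay clustered however large $N$ is.

**R3.2** The Poisson limit does hold if $w\to\infty$ and $N/\bar\Omega\to\nu\in(0,\infty)$. For fixed $t$ we then have $\mathsf P[\Omega\le t]\le t/(w-1)\to0$. The probability that some node has two points in $(0,t]$ is at most $(Nt/\bar\Omega)\,\mathsf P[\Omega\le t]\to0$. The $N$ first points are independent, with density $(\nu+o(1))/N$ uniformly on $(0,t]$. Their counts in disjoint subintervals are multinomial, and so converge to the counts of a Poisson process of rate $\nu$.

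## VI. Concluding Remarks

With uniform backoff values and unlimited stages, $\Omega$ can be coupled to $wm^\kappa V$ with an error at most linear in $\kappa$. The tail of $m^\kappa V$ eventually scales exactly under multiplication by $m$. These two facts give the power tail. The accompanying factor is log-periodic and never slowly varying, but the tail exponent, the moment criterion and the Hurst index proposed in [4] remain valid. We have not identified the process that should replace the Intermediate Telecom limit.

## Appendix: Proof of Theorem 2

By Theorem 1,

$$
\frac{F_\Omega^c(\lambda wx)}{F_\Omega^c(wx)}=\lambda^{-\alpha}\,\frac{\psi(\lambda x)}{\psi(x)}+o(1).
$$

The ratio therefore converges when $\lambda$ is an integer power of $m$. Suppose that it converges for some other $\lambda$.

For $n\ge1$ and $r>0$, write

$$
M_n(r):=\sup_{x\le r}|F^{(n)}(x)|,\qquad M_n:=\sup_{x\in\mathbb R}|F^{(n)}(x)| .
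$$

Each $M_n$ is finite, and it is positive because $F$ is not a polynomial. Also $M_n(r)=M_n$ for $r\ge L$. We derive contradictory bounds on $M_n(r)/M_n$.

**Step 1: A second scaling relation.** The function $\psi(\lambda x)/\psi(x)$ is invariant under $x\mapsto mx$ and has a limit at infinity, so it is a constant $c$. Then $\psi(\lambda^j)=c^j\psi(1)$ for all $j\ge1$. Since $\psi$ lies between two positive constants, $c=1$.

Thus $\psi(\lambda x)=\psi(x)$. Multiplying $\lambda$ by a power of $m$ preserves this identity, so we may assume $1<\lambda<m$. With $r_0:=L-\lambda L/m>0$, we obtain

$$
G(x)=\lambda^{-\alpha}G(x/\lambda)\qquad\text{for }x\ge L-r_0. \tag{7}
$$

**Step 2: Upper bound.** Differentiating (3) $n$ times gives

$$
G^{(n)}(x)=-(1-\gamma)\sum_{k=0}^\infty\gamma^km^{-kn}F^{(n)}(x/m^k).
$$

Hence, on the whole line,

$$
|G^{(n)}|\le M_n,\qquad |G^{(n)}+(1-\gamma)F^{(n)}|\le m^{-n}M_n .
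$$

For $x\ge L-r_0$, the first bound and (7) give $|G^{(n)}(x)|\le\lambda^{-n}M_n$. The second bound then gives $(1-\gamma)|F^{(n)}(x)|\le2\lambda^{-n}M_n$ for these $x$.

Replacing every $U_j$ by $1-U_j$ shows that $L-V$ has the law of $V$. So $|F^{(n)}(L-x)|=|F^{(n)}(x)|$, and therefore

$$
\frac{M_n(r_0)}{M_n}\le\frac{2\lambda^{-n}}{1-\gamma}\longrightarrow0\qquad\text{as }n\to\infty. \tag{8}
$$

**Step 3: Lower bound.** Differentiating (2) $n$ times gives

$$
F^{(n+1)}(x)=m^n\bigl\{F^{(n)}(mx)-F^{(n)}(mx-m)\bigr\},
$$

so $M_{n+1}\le2m^nM_n$. Summing the same identity over $x,x-1,x-2,\dots$ telescopes to

$$
m^nF^{(n)}(mx)=\sum_{i\ge0}F^{(n+1)}(x-i).
$$

For $x\le r$, at most $r+1$ terms on the right are nonzero. Hence $m^nM_n(mr)\le(r+1)M_{n+1}(r)$. Combining the two estimates,

$$
\frac{M_{n+1}(r)}{M_{n+1}}\ge\frac1{2(r+1)}\cdot\frac{M_n(mr)}{M_n}\qquad(n\ge1,\ r>0).
$$

Fix an integer $J\ge1$ with $m^Jr_0\ge L$, and apply this inequality $J$ times. For all $n>J$,

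$$
\frac{M_n(r_0)}{M_n}\ge\prod_{j=0}^{J-1}\frac1{2(m^jr_0+1)} .
$$

The right side is positive and does not depend on $n$, which contradicts (8). So the ratio converges only for integer powers of $m$. Since (1) would make it converge for every $\lambda>0$, statement (1) is false. ∎
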